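# THE PRICE OF NOISE IN CONSTANT TEMPERATURE SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that simulated annealing on a finite set, with symmetric candidate generation, a fixed temperature $T$, and exact function values, reaches a good solution within $N$ iterations. We study how many noisy observations are needed to do as well, up to an error of $T/2$ in value and a small loss in probability. Let the observations have variance at most $\sigma^2$, with $s=\sigma/T\ge 1$, and let the starting point have Gibbs probability at least $e^{-H}$. Given these parameters, a new algorithm uses $O(s^2N(\sqrt{\min\{N,H\}}+\log N))$ observations on average. When $s\le N$ and $\log N\le H^{1/10}$, we prove a matching worst-case lower bound for methods that find new states only by calling the candidate generator, at most $e^{\sqrt H}$ times. When $s\le N\le H$, the resulting order $s^2N^{3/2}$ is necessary for all methods. Both lower bounds hold for normal noise of known variance.

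## 1 INTRODUCTION

Many design problems for stochastic systems have the form

$$\min_{x\in\mathcal S} f(x),\qquad f(x)=E[h(x,Y_x)], \tag{1}$$

where $\mathcal S$ is a large finite set and $f(x)$ can be learned only from independent copies of $h(x,Y_x)$. We call each copy an observation. When $f$ can be computed exactly, simulated annealing is often used for such problems. It is natural to ask how much more work the same problem requires once the evaluations are noisy.

Alrefaei and Andradóttir (1995, 1999) run simulated annealing at a constant temperature, replace function values by sample means, and obtain almost sure convergence when the sample size grows without bound. Their 1995 paper finds that small samples tend to work well in an example, and leaves the choice of sample size open.

For decreasing temperatures, Gelfand and Mitter (1989) give conditions under which normal noise does not destroy convergence. Gutjahr and Pflug (1996) require more than order $m^2$ observations in iteration $m$. Bouttier and Gavra (2019) show that any polynomial growth suffices for bounded observations, and use order $m^2$ to nearly recover the noise-free rate.

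Other methods preserve the Gibbs distribution exactly. See Ceperley and Dewing (1999) and Ball, Fink, and Bowler (2003) for normal noise, and Zhang, Cooper, and De Sa (2020) and Sanderski, Gentinetta, and Carleo (2026) for noise with known bounds. Zhang, Cooper, and De Sa come closest to our question. They retain a fraction $1-\eta$ of the spectral gap with order $\eta^{-2}$ observations per iteration, and they prove a lower bound for exact acceptance tests without memory. In related settings, Chen et al. (2026) determine how the cost of log-concave sampling depends on accuracy under finite variance, and Lin, Liu, and Smith (2023) show that some samplers tolerate errors of order roughly the inverse square root of the mixing time.

These results concern the approach to equilibrium. A run of simulated annealing may find a good solution long before that. We therefore take as our benchmark whatever the noise-free algorithm achieves in $N$ iterations from a given starting point. Under the conditions in the abstract, the worst-case number of observations needed to match it is of order

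$$(\sigma/T)^2\,N\sqrt{\min\{N,H\}}. \tag{2}$$

For example, if $\mathcal S=\{0,1\}^d$ and the initial optimality gap is at most $dT$, then one can take $H=2d$. Order $s^2\sqrt d$ observations per noise-free iteration then suffice for every run length polynomial in $d$. Our lower bounds concern the optimization problem itself: a method need not imitate simulated annealing, and it may store and reuse its observations.

Section 2 describes the benchmark. Section 3 presents the new algorithm and its guarantee, which is proved in Section 4. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 2 SIMULATED ANNEALING WITH EXACT FUNCTION VALUES

Fix a temperature $T>0$ and a starting point $x_0$. Write $[y]^+=\max\{y,0\}$, and let $\pi(x)\propto e^{-f(x)/T}$ be the Gibbs distribution.

**Assumption 1** *Candidates are generated by a symmetric transition matrix $R$ on $\mathcal S$. We allow $R(x,x)>0$.*

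**Algorithm 1**

**Step 0:** *Set $X_0=x_0$ and $m=0$.*

**Step 1:** *Draw $z$ from $R(X_m,\cdot)$.*

**Step 2:** *With probability $\exp(-[f(z)-f(X_m)]^+/T)$ set $X_{m+1}=z$, and otherwise set $X_{m+1}=X_m$. Increase $m$ by one and return to Step 1.*

**Assumption 2** *A number $\sigma\ge T$ is known such that $\operatorname{Var}h(x,Y_x)\le\sigma^2$ for all $x$.*

**Assumption 3** *A number $H\ge1$ is known such that $\pi(x_0)\ge e^{-H}$.*

Any $H\ge1$ that is at least $\log|\mathcal S|+(f(x_0)-\min f)/T$ satisfies Assumption 3. Throughout, $N$ is the run length of Algorithm 1, and

$$s=\sigma/T,\qquad D=\min\{N,H\}.$$

**Definition 1** *A black-box method starts with the name of $x_0$. For any state $x$ whose name it has seen, it may take an observation at $x$ or draw a candidate from $R(x,\cdot)$ and see its name. It returns a state that it has seen.*

## 3 AN ALGORITHM FOR NOISY FUNCTION VALUES

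We begin with an acceptance test. Its inputs are a level $b>0$ and independent copies of a random variable $\Delta$ with values in a known interval $[\alpha,\beta]$.

**Algorithm 2**

**Step 0:** *Generate a Poisson process of rate $1/T$ on $(-\infty,0]$.*

**Step 1:** *From each point $y$, run a walk $y+\Delta_1+\dots+\Delta_k$ using fresh copies of $\Delta$. Stop it at the first $k\ge1$ for which it lies outside $(0,b)$.*

**Step 2:** *Reject if some walk stops at or above $b$. Otherwise accept.*

For $y\le-\beta$ or $y\ge b-\alpha$ the outcome of the walk is known in advance. Only the finitely many other walks are simulated.

The search algorithm applies this test to clipped observations. Given $0<\epsilon\le T$ and $0<\delta\le1/2$, set

$$\eta=\frac{\delta^{3/2}}{4\sqrt D},\qquad b=\frac{\sigma^2}{\eta T},\qquad N'=\left\lceil\frac N\delta\log\frac1\delta\right\rceil .$$

Let $k_0$ be the smallest odd integer that is at least $8\log((N'+1)/\delta)$. When a state $x$ is first encountered, compute and store a *pilot estimate* $\hat f(x)$. This is the median of $k_0$ sample means, each based on $\lceil16\sigma^2/\epsilon^2\rceil$ observations. A *clipped observation* at $x$ is a fresh observation projected onto the interval $\hat f(x)\pm(b+\epsilon/2)$.

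**Algorithm 3**

**Step 0:** *Set $x=x_0$.*

**Step 1:** *Draw $z$ from $R(x,\cdot)$.*

**Step 2:** *If $z\ne x$, apply Algorithm 2, where $\Delta$ is a clipped observation at $z$ minus an independent clipped observation at $x$. If the test accepts, set $x=z$.*

**Step 3:** *Return to Step 1 until $N'$ iterations are complete. Then output the visited state $\hat X$ with the smallest pilot estimate.*

This is a black-box method. Its guarantee requires no assumption on mixing times or local minima.

**Theorem 1** *Under Assumptions 1–3, for every real $\ell$,*

$$P\{f(\hat X)\le\ell+\epsilon\}\ \ge\ P\Big\{\min_{m\le N}f(X_m)\le\ell\Big\}-4\delta,$$

*where $\{X_m\}$ is generated by Algorithm 1. The expected number of observations used by Algorithm 3 is at most*

$$C_\delta\,N\Big(s^2\sqrt D+\frac{\sigma^2}{\epsilon^2}\log(2N)\Big),$$

*where $C_\delta$ depends only on $\delta$.*

## 4 ANALYSIS OF THE PROPOSED ALGORITHM

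The first lemma shows that the error of the test is inversely proportional to $b$, that its cost is linear in $b$, and that the error is exactly the same in both directions. Poisson sampling of exponentials is classical; see Beskos et al. (2006). The proof also uses the duality of Siegmund (1976) and the squaring argument of Kingman (1962).

**Lemma 1** *Algorithm 2 accepts with probability $\exp(-[E\Delta]^+/T-\kappa)$, where*

$$0\le\kappa\le\frac{\operatorname{Var}\Delta}{2bT}$$

*and $\kappa$ is unchanged when $\Delta$ is replaced by $-\Delta$. The expected number of copies of $\Delta$ used is at most $(\beta-\alpha+2b)/T$.*

*Proof.* The case $\Delta\equiv0$ is immediate. Otherwise a walk from any real $y$ stops almost surely. Let $p(y)$ be the probability that it stops at or above $b$, and put

$$\mu=E\Delta,\qquad A=\int_{-\infty}^0p(y)\,dy,\qquad B=\int_b^\infty(1-p(y))\,dy .$$

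By Poisson thinning, the acceptance probability is $e^{-A/T}$. The reflection $y\mapsto b-y$ shows that replacing $\Delta$ by $-\Delta$ interchanges $A$ and $B$.

Let $q$ equal $0$ on $(-\infty,0]$, $p$ on $(0,b)$, and $1$ on $[b,\infty)$. Conditioning on the first step gives $p(y)=Eq(y+\Delta)$. Running two walks with the same steps shows that $q$ is nondecreasing. Hence $q$ agrees almost everywhere with the distribution function of a random variable $W\in[0,b]$, which we take independent of $\Delta$.

The distribution function of $Z=W-\Delta$ then equals $p$ almost everywhere. Thus $A=E[-Z]^+$ and $B=E[Z-b]^+$, and the projection $W'$ of $Z$ onto $[0,b]$ has the same law as $W$. Now

$$Z=W'-[-Z]^++[Z-b]^+,\qquad Z^2\ge W'^2+([-Z]^+)^2+2b[Z-b]^+ .$$

Taking expectations and using Jensen's inequality, we obtain

$$A-B=\mu,\qquad A^2+2bB\le\operatorname{Var}\Delta+\mu^2-2\mu EW .$$

If $\mu\ge0$, then $A\ge\mu$, so $2bB\le\operatorname{Var}\Delta$. If $\mu\le0$, reflection gives $2bA\le\operatorname{Var}\Delta$. The first assertion follows with $\kappa=\min\{A,B\}/T$.

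The first steps of the simulated walks use at most $(\beta-\alpha+b)/T$ copies on average. Let $\nu$ be the stopping index. The later steps use

$$\frac1T\sum_{k\ge1}\int_{-\infty}^0P_y\{\nu>k\}\,dy$$

copies on average. In the $k$th integral, change variables from $y$ to the position $w$ after $k$ steps, and reverse the steps. The integral becomes $\int_0^bP(F_{k,w})\,dw$. Here $F_{k,w}$ is the event that a walk from $w$ with steps $-\Delta$ first leaves $(0,b)$ at step $k$, on the lower side. For fixed $w$ these events are disjoint, so the sum of the integrals is at most $b$. ∎

Because the errors are symmetric, the resulting chain is reversible. We next bound their effect on hitting times, using a logarithmic test function as in Moser (1961). For the standard facts on electrical networks used here and in Section 5, see Lyons and Peres (2016, Chapter 2).

**Lemma 2** *Let $P$ and $\tilde P$ be transition matrices on $\mathcal S$, reversible with respect to positive weights $w$ and $\tilde w$. For $x\ne z$, put $c(x,z)=w(x)P(x,z)$ and $\tilde c(x,z)=\tilde w(x)\tilde P(x,z)$. Suppose that, for some $0\le\zeta\le1/2$ and $H\ge1$,*

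$$e^{-\zeta}w\le\tilde w\le e^\zeta w,\qquad e^{-\zeta}c\le\tilde c\le e^\zeta c,\qquad w(\mathcal S)\le e^Hw(x_0).$$

*Start both chains at $x_0$, and let $\tau$ be the hitting time of a set $\mathcal A$. Then, for $0<\lambda<1$,*

$$|E\lambda^\tau-\tilde E\lambda^\tau|\le2\zeta\sqrt{\min\{H,(1-\lambda)^{-1}\}}.$$

*Proof.* We may assume that $x_0\notin\mathcal A$. For $0\le t\le1$, let $w_t=w^{1-t}\tilde w^t$ and $c_t=c^{1-t}\tilde c^t$. Hölder's inequality gives $\sum_{z\ne x}c_t(x,z)\le w_t(x)$. Add a vertex $\partial$, and join each $x$ to it with conductance $\theta w_t(x)$, where $\theta=(1-\lambda)/\lambda$. Suppressing $t$, write

$$\mathcal E(\phi,\psi)=\sum_ec_e\,\nabla\phi(e)\nabla\psi(e),$$

where the sum is over all edges of this network and $\nabla$ is the difference across an edge. Let $\mathcal F$ be the space of functions that vanish on $\mathcal A\cup\{\partial\}$.

Let $u$ equal $1$ on $\mathcal A$ and $0$ at $\partial$, and satisfy $\mathcal E(u,\psi)=0$ for all $\psi\in\mathcal F$. First-step analysis shows that $u(x_0)$ equals $E\lambda^\tau$ at $t=0$ and $\tilde E\lambda^\tau$ at $t=1$.

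Let $g\in\mathcal F$ be the Green function, defined by $\mathcal E(g,\psi)=\psi(x_0)$ for all $\psi\in\mathcal F$. It is nonnegative, and the choice $\psi=1_{\mathcal S\setminus\mathcal A}$ gives

$$\theta\sum_xw(x)g(x)\le1. \tag{3}$$

Differentiate $\mathcal E(u,\psi)=0$ in $t$ with $\psi$ fixed, and then take $\psi=g$. Since $\dot u\in\mathcal F$, this gives $\dot u(x_0)=-\sum_e\dot c_e\nabla u\nabla g$, where $|\dot c_e|\le\zeta c_e$. For $e=\{x,z\}$, put $G_e=g(x)+g(z)$. By the Cauchy–Schwarz inequality, for every $\gamma\ge0$,

$$|\dot u(x_0)|^2\le\zeta^2\Big(\sum_ec_e(G_e+2\gamma)(\nabla u)^2\Big)\Big(\sum_ec_e\frac{(\nabla g)^2}{G_e+2\gamma}\Big), \tag{4}$$

with $0/0=0$. Since $g$, $gu$, and $u-u^2$ belong to $\mathcal F$,

$$\sum_ec_eG_e(\nabla u)^2=2\mathcal E(u,gu)-\mathcal E(g,u^2)=\mathcal E(g,u-u^2)=u(x_0)-u(x_0)^2\le\tfrac14 .$$

First take $\gamma=0$. By (3), the last sum in (4) is at most

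$$\sum_ec_eG_e\le(1+\theta)\sum_xw(x)g(x)\le(1-\lambda)^{-1}.$$

Hence $|\dot u(x_0)|\le\frac12\zeta(1-\lambda)^{-1/2}$.

Next take $\gamma=1/(\theta w(\mathcal S))$. The Dirichlet principle gives $\mathcal E(u,u)\le\mathcal E(1_{\mathcal S},1_{\mathcal S})=1/\gamma$, so the first sum in (4) is at most $9/4$. For positive $y,y'$ we have $(y-y')^2/(y+y')\le\frac12(y-y')\log(y/y')$. The last sum in (4) is therefore at most

$$\tfrac12\mathcal E\big(g,\log(1+g/\gamma)\big)=\tfrac12\log\big(1+g(x_0)/\gamma\big)\le\tfrac12\log(1+e^{H+2\zeta})\le\tfrac32H,$$

where we used (3) again. Hence $|\dot u(x_0)|\le2\zeta\sqrt H$. Integrating the two bounds over $t$ completes the proof. ∎

*Proof of Theorem 1.* Call a pilot estimate accurate if $|\hat f(x)-f(x)|\le\epsilon/2$. By Chebyshev's inequality, each sample mean has error above $\epsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, a pilot estimate is then inaccurate with probability at most $e^{-k_0/8}\le\delta/(N'+1)$.

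Imagine that all pilot estimates are drawn in advance, and form a corrected run in which each inaccurate one is replaced by $f(x)$. The actual run encounters at most $N'+1$ states, and the estimate at a new state is independent of the past. So with probability at least $1-\delta$ it encounters only accurate estimates, in which case the two runs coincide.

Condition on the corrected estimates, and let $\tilde f(x)$ be the mean of a clipped observation. Both clipping thresholds are at distance at least $b$ from $f(x)$. Since $[y-b]^+\le y^2/(4b)$, each threshold shifts the mean by at most $\sigma^2/(4b)$. The two shifts have opposite signs, so $|\tilde f-f|\le\eta T/4$.

Clipping does not increase variance, so $\operatorname{Var}\Delta\le2\sigma^2$. By Lemma 1, the corrected run is a reversible chain with

$$\tilde w(x)=e^{-\tilde f(x)/T},\qquad \tilde c(x,z)=R(x,z)\exp\big(-\max\{\tilde f(x),\tilde f(z)\}/T-\kappa(x,z)\big),$$

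where $\kappa$ is symmetric and $0\le\kappa\le\eta$.

Apply Lemma 2 with $w=e^{-f/T}$, $\zeta=5\eta/4$, $\mathcal A=\{f\le\ell\}$, and $\lambda=1-\delta/N$. Its bound is at most $2\zeta\sqrt{D/\delta}\le\delta$. Since $\lambda^N\ge1-\delta$ and $\lambda^{N'}\le\delta$,

$$\tilde P\{\tau\le N'\}\ge\tilde E\lambda^\tau-\delta\ge E\lambda^\tau-2\delta\ge P\{\tau\le N\}-3\delta .$$

If the actual run visits $\mathcal A$ and all its pilot estimates are accurate, then $f(\hat X)\le\ell+\epsilon$. This proves the first assertion.

In each test, $\beta-\alpha=4b+2\epsilon$. By Lemma 1, a test uses at most $12s^2/\eta+4$ observations on average, whatever the pilot estimates are. The pilot estimates use at most $(N'+1)k_0\lceil16\sigma^2/\epsilon^2\rceil$ observations in total. Adding these costs proves the second assertion. ∎

If the observations lie in a known bounded interval, the test can be applied without clipping. The chain is then reversible with respect to $\pi$ itself. For irreducible $R$, the ergodic theorem shows that the most-visited-state estimator of Alrefaei and Andradóttir (1995) converges almost surely, with bounded expected effort per iteration. Earlier exact tests also have this property.

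## 5 LOWER BOUNDS ON THE NUMBER OF OBSERVATIONS

We consider two noise models. In the first, an observation at $x$ is normal with mean $f(x)$ and variance $\sigma^2$. In the second, it takes the values $\pm\sigma$ and has mean $f(x)$. A method *succeeds* if it returns a state whose value is at most $\min f+T/2$.

**Theorem 2** *There are absolute constants $c_0>0$ and $D_0$ such that the following holds in either noise model. Suppose that $D\ge D_0$, $\log N\le H^{1/10}$, and $1\le s\le N$. Then there are two finite families of problems satisfying Assumptions 1–3 and $|f|\le T$. On each problem, Algorithm 1 visits a global minimizer within $N$ iterations with probability at least $0.9$. Moreover:*

*(a) The problems in the first family share the same $\mathcal S$, $R$, and $x_0$. Any method that uses at most $c_0s^2D^{3/2}$ observations on average on each of them succeeds with probability at most $0.1$ on one of them.*

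*(b) Any black-box method that draws at most $e^{\sqrt H}$ candidates, and uses at most $c_0s^2N\sqrt D$ observations on average on each problem in the second family, succeeds with probability at most $0.1$ on one of them.*

In this range $\log N\le\sqrt D$, so Theorem 1 with $\epsilon=T/2$ matches part (b) and establishes (2). It also matches part (a) when $N\le H$.

Both constructions use the corner of the acceptance function at zero. Algorithm 1 prefers a move of height $0$ to a move of random height $\pm\eta T$ by a margin of order $\eta$. As we will see, an observation acts as if it disclosed which kind of move is present with probability only $\eta^2/s^2$. The optimal solutions can be found only by accumulating many of these small preferences.

### 5.1 A Common Scheme

Rescale so that $T=1$. Let $r$ be a large absolute constant, and take $D_0$ large in terms of $r$. Let $n$ be the power of two in $(D/4000,D/2000]$. Define

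$$r_j=2^jr,\qquad n_j=2^{-j}n,\qquad \eta_j=r_j^4/\sqrt{n_j},\qquad j=0,\dots,J,$$

where $J$ is the first index with $r_J\ge5\log N$. Then $r_J\le10\log N\le10D^{1/10}$. Hence the $n_j$ are integers, and

$$\eta_j\le r_J^{9/2}/\sqrt n\le1/4 .$$

In particular, $n_j\ge r_j^8$.

**Definition 2** *A staged tree is a fixed, possibly infinite, rooted tree whose vertices have random values, with the following structure.*

1. *Some vertices are entrances of stages $0,\dots,J+1$. The root is the only entrance of stage $0$, and the entrances of stage $J+1$ are called terminals. The path to an entrance of stage $j+1$ contains, in order, one entrance of each earlier stage. Its part from the stage-$j$ entrance onward is a stage-$j$ segment.*
2. *Some other vertices, called gates, are grouped into sites. Each site has a stage $j\le J$ and lies below a single entrance of that stage. A stage-$j$ segment meets only stage-$j$ sites.*
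3. *Each site has a random mark and a fair random sign, all independent. The value of a gate is the sign times a number in $\{0,\pm\eta_j\}$ determined by the gate and the mark. A gate of value $0$ is called flat.*
4. *Each segment passes or fails, according to the marks of the sites it meets and possibly further independent randomness. A terminal has value $-1$ if all segments on its path pass. All remaining vertices have value $0$.*

A method may know the tree and observe any vertex. The next lemma replaces noise by occasional disclosure.

**Lemma 3** *Observations at a stage-$j$ site can be generated as follows, without changing their joint law with the marks. Before each observation, a site that is not yet revealed becomes revealed with probability $\eta_j^2/s^2$, independently of everything else. Until then, its observations have the law of observations at a state of value $0$. Afterward, their law depends only on that site's mark and on the requests and observations at that site.*

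*Proof.* Put $\gamma=1-\eta_j^2/s^2$. Let $l_v(y)$ be the density of an observation with mean $v$, relative to one with mean $0$. For $|v|\le\eta_j$, the quantity $\sqrt{l_v(y)l_{-v}(y)}$ equals $e^{-v^2/(2s^2)}$ in the normal model and $\sqrt{1-v^2/s^2}$ in the two-point model. Both are at least $\gamma$.

Fix the mark. The relative density $L_k$ of the first $k$ observations at the site is the average of two products, one for each sign. The arithmetic–geometric mean inequality gives $L_k\ge\gamma^k$.

Once the site is revealed, draw the $k$th observation with relative density

$$\frac{L_k-\gamma^k}{L_{k-1}-\gamma^k}.$$

This is nonnegative and integrates to one. By induction, the first $k$ observations have relative density $\gamma^k$ on the event that the site is unrevealed, and $L_k-\gamma^k$ on its complement. The total is $L_k$, as required.

Given the marks, the likelihood of an adaptive experiment is the product of these site likelihoods and factors that do not involve the signs. The construction can therefore be applied to all sites at once. ∎

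A method can also try many terminals in the hope that one has value $-1$. The stages prevent this, because checking a guess at one stage requires further work at the next.

**Lemma 4** *Let $1\le M\le N/n$ and $a_j=M\sqrt{n_j}$. Suppose that a staged tree has the following property.*

*(P) Given any marks for fewer than $a_j$ of the sites it meets, a stage-$j$ segment passes with conditional probability at most $e^{-r_j}$.*

*Then there is $c_1>0$, depending only on $r$, such that a method taking at most $Q=c_1s^2Mn^{3/2}$ observations returns a vertex of value $-1$ with probability at most $1/50$.*

*Proof.* Generate observations as in Lemma 3. Consider a *blank run*, in which terminals are observed as though their values were all $0$. It can be coupled to agree with the actual run until a terminal of value $-1$ is observed. It thus suffices to bound the probability that the blank run observes or returns such a terminal.

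Condition on the full record of the blank run, including the revealed sites and their marks. The unrevealed marks and the further randomness in Definition 2 retain their original joint law.

Call a terminal *heavy* if it is observed or returned. For $j\le J$, call a stage-$j$ entrance *heavy* if at least $a_j$ stage-$j$ sites below it are revealed. Let $m_j$ be the expected number of heavy entrances of stage $j$. Taking $c_1\le1$, we have

$$m_j\le\frac{Q\eta_j^2}{s^2a_j}=c_1r_j^8\,2^{3j/2}\le c_1r_j^{10}\quad(j\le J),\qquad m_{J+1}\le Q+1\le2N^4 .$$

Suppose that the root is not heavy and that some heavy terminal has value $-1$. Then the path to that terminal contains a passing segment whose last entrance is heavy and whose first entrance is not. Such a segment meets fewer than $a_j$ revealed sites, where $j$ is its stage.

A segment is determined by its last entrance. By (P) and a union bound, the required probability is therefore at most

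$$m_0+\sum_{j=0}^Jm_{j+1}e^{-r_j}\le c_1\Big(r^{10}+\sum_{j\ge0}(2r_j)^{10}e^{-r_j}\Big)+\frac2N .$$

The series converges, so the bound is at most $1/50$ when $c_1$ is small enough. ∎

### 5.2 Known Neighborhoods

Small changes in conductances can greatly change where a random walk leaves a tree. This effect was exploited by Benjamini (1991), Ding and Peres (2013), and Hermon and Peres (2018). We use it with changes that are hard to observe.

*Proof of Theorem 2(a).* Take a complete ternary tree of depth $d=\sum_jn_j<2n$, and call its vertices nodes. Insert a gate in each edge, and attach a terminal to each node of depth $d$. Let $x_0$ be the root. Put $R(x,z)=1/4$ for adjacent vertices, with the remaining probability on the diagonal. Since $|\mathcal S|\le4\cdot3^d$ and $|f|\le1$, Assumption 3 will hold.

The stage-$j$ entrances, for $j\le J$, are the nodes of depth $n_0+\dots+n_{j-1}$. The three gates directly below a node form a site, whose stage is that of the last entrance at or above the node. Its mark selects one gate uniformly to be flat. The other two have values $\eta_j$ and $-\eta_j$, in an order determined by the sign. A stage-$j$ segment passes if it contains at least $n_j/3+r_j\sqrt{n_j}$ flat gates. The family consists of all choices of marks and signs.

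*Performance of Algorithm 1.* The edge $\{x,z\}$ has resistance $4e^{\max\{f(x),f(z)\}}$. Let $4\rho_i$ be the effective resistance from a node of depth $i$ to the terminals below it, within its subtree. It does not depend on the node, the marks, or the signs. Indeed, $\rho_d=1$, and if the sites below depth $i$ have stage $j$, then

$$\frac1{\rho_i}=\frac2{2+\rho_{i+1}}+\frac1{2e^{\eta_j}+\rho_{i+1}} .$$

By induction, $\rho_i\le2$.

The law of the first terminal visited is given by the unit current flow from the root to the terminals. This flow splits in proportion to branch conductances. Hence the gates on the path to that terminal are flat independently, with probabilities

$$\Big(2+\frac{2+\rho_{i+1}}{2e^{\eta_j}+\rho_{i+1}}\Big)^{-1}\ge\frac1{3-\eta_j/3}\ge\frac13+\frac{\eta_j}{27}.$$

Since $n_j\eta_j/27\ge2r_j\sqrt{n_j}$, Hoeffding's inequality shows that the terminal has value $-1$ with probability at least $1-\sum_je^{-2r_j^2}\ge0.99$.

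Ground the terminals. The expected time to reach them is the sum over $x$ of $e^{-f(x)}$ times the voltage at $x$. The voltages of the nodes at depth $i$ sum to $4\rho_i\le8$. Each gate has voltage at most that of its parent, and the weights $e^{-f}$ in a site sum to at most $4$. The expected time is therefore at most $8(d+1)+32d\le N/20$. By Markov's inequality, Algorithm 1 finds a global minimizer within $N$ iterations with probability at least $0.9$.

*Performance of other methods.* Property (P) holds with $M=1$, since Hoeffding's inequality bounds the probability in question by $e^{-2(r_j-1)^2}\le e^{-r_j}$. Only states of value $-1$ are within $1/2$ of the optimum.

Suppose that a method uses at most $Q/50$ observations on average. Stopping it at $Q$ observations changes its success probability by at most $1/50$. By Lemma 4, its success probability averaged over the family is at most $2/50$. Since $n>D/4000$, part (a) follows. ∎

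### 5.3 Black-Box Neighborhoods

The tree above records the whole path to a state, which forces $H$ to be of the same order as the run length. To treat longer runs, we record only noisy counts that change about once in $M$ moves. The counters are biased reversible walks, like the Brownian clocks of Barato and Seifert (2016). We conceal them by naming the states at random, a device used by Childs et al. (2003).

*Proof of Theorem 2(b).* Put

$$M=N/n,\qquad \Lambda=\lceil e^{3\sqrt H}\rceil,\qquad p_j=r_j/(Mn_j)\le1/4 .$$

*The states.* Each state has a type, which consists of:

- a stage $j\in\{0,\dots,J+1\}$;
- a kind, either *hub* or *gate* with a label $\xi\in\{-1,0,1\}$, where stage $J+1$ has only hubs;
- integer counters $u_i,v_i\in[-10n_i,10n_i]$ for $i=0,\dots,J$.

The number of states of a given type is

$$\Lambda^{j+1}\prod_{i=0}^J2^{u_i+v_i+20n_i}\ \ge\ \Lambda. \tag{5}$$

A gate has value $\xi\eta_j$. A hub of stage $J+1$ has value $-1$ if

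$$v_i\le n_i\quad\text{and}\quad u_i-v_i\ge r_i\sqrt{n_i} \tag{6}$$

for every $i$. All other hubs have value $0$. The starting point is a stage-$0$ hub with all counters zero. Summing (5) gives $\log|\mathcal S|\le80n+O(\sqrt H\log H)\le H-1$, so Assumption 3 holds.

*The candidates.* A hub of stage $j\le J$ proposes a gate of the same stage, with probability $1/6$ for each label. A gate proposes a hub of the same stage with probability $1/6$.

In each such proposal, $v_j$ *ticks* with probability $1/(3M)$. Independently, $u_j$ ticks with probability $1/M$ if the gate involved is flat, and does not tick otherwise. A tick adds $1$ with probability $2/3$ and subtracts $1$ with probability $1/3$. It is canceled if it would take the counter out of range.

In addition, a stage-$j$ hub proposes a stage-$(j+1)$ hub with probability $p_j$, and the reverse proposal has probability $p_j/\Lambda$. These proposals leave the counters unchanged. The candidate is uniform among the states of the proposed type, and all remaining probability goes to $R(x,x)$.

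The type transitions satisfy detailed balance with respect to (5), so $R$ is symmetric. The family consists of all renamings of the states by a permutation.

Below, $c_2$ denotes a sufficiently small positive constant. It and the constants in $O(\cdot)$ do not depend on $r$. We use Bernstein's inequality in the following form. A sum of independent terms bounded by $4$, with variance at most $v$, deviates from its mean by at least $t$ with probability at most $2\exp(-c_2\min\{t^2/v,t\})$.

*Performance of Algorithm 1.* Replace proposals to an earlier stage by holding. This affects the first $N$ iterations with probability at most $N/\Lambda$.

At a stage-$j$ hub, an iteration advances the stage with probability $p_j$. It enters a gate with probability $(2+e^{-\eta_j})/6\in[1/3,1/2]$. The number $L$ of gates traversed in stage $j$ is therefore geometric, with mean at most $1/(2p_j)$, and

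$$P\{Mn_j/r_j^2\le L\le Mn_j\}\ge1-7/r_j .$$

A stay at a gate lasts at most $12$ iterations on average. Hence the expected time to reach stage $J+1$ is at most $\sum_j7/p_j\le14N/r$.

Condition on a value of $L$ in the displayed range. The gates are flat independently, each with probability $1/(2+e^{-\eta_j})\ge1/3+\eta_j/18$. Each gate gives two opportunities for ticks, on entry and on exit. The expected numbers of ticks of $u_j$ and $v_j$ are at most $2n_j$ and $2n_j/3$. So, except with probability $O(e^{-c_2n_j})$, no tick is canceled and $v_j\le n_j$.

Let $U$ and $V$ be the sums of the ticks of $u_j$ and $v_j$, ignoring cancellations. Then $\operatorname{Var}(U-V)=O(n_j)$, and

$$E(U-V)\ge\frac{2L}{3M}\cdot\frac{\eta_j}{18}\ge\frac{r_j^2\sqrt{n_j}}{27}\ge2r_j\sqrt{n_j}.$$

By Chebyshev's inequality, the overall probability that (6) fails for $i=j$ is $O(1/r_j)$. Summing over the stages, Algorithm 1 finds a global minimizer within $N$ iterations with probability at least $1-O(1/r)-N/\Lambda\ge0.9$.

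*Reduction to a staged tree.* Choose the renaming uniformly, and consider a method that draws at most $G=e^{\sqrt H}$ candidates. By (5), the probability that some draw goes back a stage, or leaves its state and lands on one already seen, is at most

$$(G+G^2)/\Lambda\le2e^{-\sqrt H}.$$

Up to this error, we may replace backward proposals by holding and assume that every other nonholding draw creates a new state. Its name is uniform among the unused names, so it carries no information.

Generate all possible future draws in advance. They form an infinite tree. Its shape, including the stages and the distinction between hubs and gates, is independent of the gate labels and of the random numbers that drive the ticks. Condition on this shape and give it to the method.

We obtain a staged tree. Its entrances are the root and the hubs reached by a change of stage. Each gate is a site whose mark says whether it is flat, which has probability $1/3$. The sign of a gate affects only its value. A stage-$j$ segment passes when its counters satisfy (6) for $i=j$.

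*Verification of (P).* Consider a stage-$j$ segment with $L$ gates, fewer than $M\sqrt{n_j}$ of whose marks are given. Define $U$ and $V$ as above.

Suppose first that $L\ge9Mn_j$. Then $EV=2L/(9M)\ge2n_j$ and $\operatorname{Var}V\le3EV$, so $P\{V\le n_j\}=O(e^{-c_2n_j})$. If no upward tick is canceled, then $v_j\ge V$. Otherwise, $v_j\le n_j$ requires the ticks after the last such cancellation to sum to at most $-9n_j$. Reading the ticks backward and applying the gambler's ruin formula bounds the probability of this by $2^{-9n_j}$. The segment thus passes with probability $O(e^{-c_2n_j})$.

Suppose next that $L<9Mn_j$. Each counter has at most $6n_j+2\sqrt{n_j}$ ticks on average, so a cancellation has probability $O(e^{-c_2n_j})$. The difference $U-V$ is a sum of independent terms, one for each gate, bounded by $4$ and with variance $O(1/M)$. A term has mean zero if its mark is not given, and mean at most $1/M$ otherwise. Hence $E(U-V)\le\sqrt{n_j}$ and $\operatorname{Var}(U-V)=O(n_j)$. Bernstein's inequality gives

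$$P\{U-V\ge r_j\sqrt{n_j}\}=O(e^{-c_2r_j^2}).$$

Since $n_j\ge r_j^8$, the passing probability is at most $e^{-r_j}$ in both cases when $r$ is large.

Lemma 4 now applies with $Q=c_1s^2N\sqrt n$. Stopping the method at $Q$ observations as in part (a), we find that a method using at most $Q/50$ observations on average has success probability at most $2/50+2e^{-\sqrt H}\le0.1$, averaged over the renamings. Part (b) follows. ∎

## 6 CONCLUSION

Within the range of Theorem 2, matching $N$ noise-free iterations of constant temperature simulated annealing costs a black-box method order $s^2N\sqrt{\min\{N,H\}}$ observations in the worst case. Thus the effort per iteration must grow like $\sqrt N$ until $N$ reaches $H$, and then levels off. Preserving the Gibbs distribution and a constant fraction of the spectral gap is possible at constant cost for bounded observations, but this does not preserve finite-time search performance.

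The hard problems are specially constructed, and neither the constants nor the exponent $1/10$ has been optimized. When the neighborhoods are fully known and $N$ is much larger than $H$, a gap remains between Theorem 1 and Theorem 2(a). Our lower bounds also rely on the corner in the acceptance function of Algorithm 1, and we make no claim about smooth acceptance rules or decreasing temperatures.
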